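\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\Var}{\operatorname{Var}}

\title{Plasticity rules that learn the mean duration of variable events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural circuits learn the timing of events whose durations change from one presentation to the next. In the network of Veliz-Cuba, Shouval, Josi\'c and Kilpatrick, a duration is stored in a synaptic weight and read out by a slowly ramping clock. Both steps are nonlinear, so variability in training would be expected to bias replay. We ask which plasticity rules avoid such a bias for every distribution of durations. In the reduced model of that network, tuned only for constant durations, we find a conservation law: total replayed time and total trained time differ by less than 0.7\,s over any number of trials, for the default clock. We then prove a converse. If a smooth, order-preserving rule with one state variable is unbiased for independent random choices between any two durations, then it obeys such a law, and is unbiased on every sequence. The answer changes when the weight slowly averages a proto-weight. For clocks that are quotients of exponential polynomials, an analytic, linearly stable synapse with finitely many variables can be exactly unbiased in the limit of slow consolidation if and only if the clock is a rational function of time. A perfect integrator qualifies, while short term facilitation and spike rate adaptation do not.
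\end{abstract}

\section{Introduction}

After repeated exposure to a sequence of stimuli, visual cortex can reproduce the evoked pattern of activity, including aspects of its timing \citep{Eagleman2012,Xu2012,Gavornik2014}. Outside the laboratory, however, an event rarely lasts exactly as long as it did before. A circuit that stores one duration per event must form some average of its experience. Which average is formed is a long-standing issue in interval timing, where arithmetic, harmonic and geometric means have all been considered \citep{Rivest2011,Ren2020}.

Several models explain how durations can be stored in a network \citep{Simen2011,Cone2021,Lober2026}. That of \citet{VelizCuba2015} is particularly explicit. Long term depression (LTD) weakens a synapse while an event lasts, and long term potentiation (LTP) strengthens it when the next event begins. During replay, short term facilitation raises the effective weight to a threshold, and three conditions on the parameters ensure that a constant duration is reproduced exactly. With variable durations, the authors observed a small bias and removed it by refitting the parameters numerically. A correction of this kind may depend on the distribution of durations, which the circuit does not know.

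We therefore ask which synapses replay the correct mean duration for \emph{every} distribution. One might expect only linear rules to do so, since nonlinear recursions with a fixed learning rate are typically biased \citep{Dieuleveut2020,Huo2024}. Nevertheless, the reduced model of \citet{VelizCuba2015} needs no correction, because it conserves time (Theorem~\ref{thm:conserve}). Written in terms of replay times it is a mirror descent algorithm, and such algorithms are known to balance their errors along arbitrary sequences \citep{Angelopoulos2025}.

Our first main result is the converse. Among smooth, order-preserving rules with one state variable, conservation is the only way to be unbiased, and independent trials with two possible durations suffice to force it (Theorem~\ref{thm:rigid}). Every such rule is, in suitable coordinates, a steady drift during the event followed by a jump at its end.

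Our second main result concerns the two-stage version of the model, in which the weight slowly follows a proto-weight. This shortens replay under variable training (Theorem~\ref{thm:short}). For facilitation and adaptation, no analytic, linearly stable proto-weight dynamics of any finite dimension can be exactly unbiased in the slow limit. Among clocks that are quotients of exponential polynomials, the rational clocks are precisely those for which this is possible (Theorem~\ref{thm:clock}). All results concern variability in the training durations; we do not consider noise in the firing rates.

\section{Material and Methods}

\subsection{Training and replay in the reduced network model}

We use the reduction of \citet[Eqs.~5, 9, 10 and 12]{VelizCuba2015}, in which firing rates are fast and weights are fixed during replay. Suppose an event lasts $T_n$ on trial $n$, with $T_n$ longer than the plasticity delay $D$. The weight onto the population representing the next event then evolves as
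\begin{equation}\label{eq:rec}
w_n=q\,e^{-T_n/\tau_d}\,w_{n-1}+C,
\end{equation}
where
\[
\tau_d=\tau_w/\gamma_d,\qquad q=e^{-(\gamma_p-\gamma_d)D/\tau_w},\qquad C=(1-e^{-D\gamma_p/\tau_w})w_{max}.
\]
Here $\gamma_d$ and $\gamma_p$ are the strengths of LTD and LTP, $\tau_w$ is their timescale, and $w_{max}$ is the soft upper bound on the weight.

During replay, facilitation grows as $p(t)=p_{max}-(p_{max}-1)e^{-t/\tau_f}$, and the event ends when $w\,p(t)$ reaches a threshold $\theta$. The default values are $p_{max}=2$ and $\tau_f=1$\,s. The network is \emph{matched} if
\[
\tau_d=\tau_f,\qquad C=\theta/p_{max},\qquad q=1-1/p_{max}.
\]
In this case the weight that replays a duration $T$, and the duration replayed by a weight $w\in(C,\theta)$, are
\begin{equation}\label{eq:read}
\W(T)=\frac{\theta}{p(T)}=\frac{C}{1-qe^{-T/\tau_f}},\qquad
\T(w)=\tau_f\ln\frac{qw}{w-C}.
\end{equation}
We write $R_n=\T(w_n)$ for the replay time after trial $n$.

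Other slow processes give other functions $\W$. Spike rate adaptation gives $\W(T)=c_1-c_2e^{-T/\tau_a}$, and a perfect integrator gives $\W(T)=\theta/(c_1+c_2T)$. We call any strictly monotone $\W$ a \emph{clock}, and denote its inverse by $\T$.

\subsection{Drift followed by a jump}\label{sec:drift}

Eq.~\eqref{eq:rec} has the following structure. For the duration of the event the weight drifts according to $\dot w=f(w)$, where $f$ is continuous and has no zeros in the relevant range. At the end it jumps from $w$ to $P(w)$, where $P$ is strictly increasing. In Eq.~\eqref{eq:rec}, $f(w)=-w/\tau_d$ and $P(w)=qw+C$.

Let $y$ be an antiderivative of $1/f$, so that $y(w)$ grows at unit speed during the drift. Then $y(P^{-1}(w_n))=y(w_{n-1})+T_n$. Setting $S(w)=y(P^{-1}(w))-y(w)$, we obtain
\begin{equation}\label{eq:S}
S(w_n)-T_n=y(w_{n-1})-y(w_n).
\end{equation}
In particular, if $w$ is a fixed point for the duration $T$, then $S(w)=T$.

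\subsection{General rules with one state variable}

Let $I\subset(0,\infty)$ be a compact interval of durations, of length $|I|>0$. If the weight is the only variable carried from one trial to the next, we can label it by its replay time and write
\[
R_n=F(R_{n-1},T_n),\qquad F:I\times I\to I.
\]
We call $F$ a \emph{smooth rule} if it is $C^2$ and $\partial_rF(r,t)>0$. The inequality says that the rule preserves order, as it must if the weight obeys a smooth scalar differential equation during the trial. We call $F$ a \emph{delta rule} if
\[
F(r,t)=r+\alpha(r,t)(t-r)
\]
for a continuous learning rate $\alpha:I\times I\to(0,1)$. We write $F_a=F(\cdot,a)$, and $F_a^k$ for its $k$th iterate.

When the $T_n$ are independent with law $\mu$, we measure the bias by
\[
B(\mu)=\sup_{R_0\in I}\ \limsup_{n\to\infty}\Big|\frac1n\sum_{i=1}^nE[R_i]-E[T]\Big| .
\]
The rule is \emph{unbiased} for $\mu$ if $B(\mu)=0$. A \emph{two-point law} $\mu_\varepsilon$ gives one duration $a$ probability $1-\varepsilon$ and a duration $b$ probability $\varepsilon\in[0,1]$. Constant durations are included.

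\subsubsection{Response to a rare duration}

For a delta rule, choose $\kappa>0$ with $\kappa\le\alpha\le1-\kappa$. Since $|F_a^k(r)-a|\le(1-\kappa)^k|r-a|$, the series
\[
V(a,r)=\sum_{k\ge0}\big(F_a^k(r)-a\big)
\]
defines a continuous function on $I\times I$. It is the total error made while learning $a$ from the initial value $r$. It satisfies $V(a,a)=0$ and
\begin{equation}\label{eq:poisson}
V(a,r)=r-a+V(a,F(r,a)).
\end{equation}
Suppose a network trained on $a$ sees the duration $b$ once. The total aftereffect of that trial exceeds $b-a$ by
\begin{equation}\label{eq:beta}
\beta(a,b)=V(a,F(a,b))-(b-a).
\end{equation}
This is the influence function of the bias, in the sense of \citet{Hampel1974}.

\begin{lemma}\label{lem:rare}
Let $\delta\ge0$. If a delta rule satisfies $B(\mu)\le\delta\Var(\mu)$ for all two-point laws, then $|\beta(a,b)|\le\delta(b-a)^2$ for all $a,b\in I$.
\end{lemma}

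\begin{proof}
Train with $\mu_\varepsilon$ from $R_0=a$. Then $E|R_n-a|\le(1-\kappa)E|R_{n-1}-a|+\varepsilon|I|$, so $E|R_n-a|\le\varepsilon|I|/\kappa$ for all $n$. The function
\[
J(r)=V(a,F(r,b))-V(a,F(r,a))
\]
is continuous and bounded. Hence $E[J(R_n)]\to J(a)=V(a,F(a,b))$ as $\varepsilon\to0$, uniformly in $n$. Since $T_{n+1}$ is independent of $R_n$, Eq.~\eqref{eq:poisson} gives
\[
E[V(a,R_{n+1})]-E[V(a,R_n)]=-(E[R_n]-a)+\varepsilon E[J(R_n)].
\]
The left side telescopes when averaged over trials. As $E[T]=a+\varepsilon(b-a)$, we find
\[
\frac1n\sum_{i=1}^nE[R_i]-E[T]=\varepsilon\beta(a,b)+o(\varepsilon)+O(1/n),
\]
with the $o(\varepsilon)$ term uniform in $n$. The variance of $\mu_\varepsilon$ is $\varepsilon(1-\varepsilon)(b-a)^2$. Let $n\to\infty$, divide by $\varepsilon$, and let $\varepsilon\to0$.
\end{proof}

\subsubsection{Recovering a rule from its response to rare durations}

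The next step determines the update for errors of any size from the learning rate for infinitesimal errors. Let $H$ be an antiderivative of $s\mapsto1/\alpha(s,s)$, and put
\[
m=\min_{I\times I}\alpha(1-\alpha),\qquad \Gamma=1+\frac{\max_{I\times I}\alpha^2}{2m}.
\]

\begin{lemma}\label{lem:split}
If a delta rule satisfies $|\beta(a,b)|\le\delta(b-a)^2$ for all $a,b\in I$, then
\[
\big|H(F(r,t))-H(r)-(t-r)\big|\le\Gamma\delta\,(t-r)^2\qquad\text{for all }r,t\in I.
\]
\end{lemma}

\begin{proof}
Define $G(a,r)=V(a,r)-(H(r)-H(a))$. We first estimate $G$ on short intervals. For $r\neq a$, let $\alpha_-$ and $\alpha_+$ be the extreme values of $\alpha$ when both arguments lie between $a$ and $r$. All iterates $F_a^k(r)$ lie between $a$ and $r$, so comparison with geometric series shows that $V(a,r)/(r-a)\in[1/\alpha_+,1/\alpha_-]$. The same is true of $(H(r)-H(a))/(r-a)$. By uniform continuity of $1/\alpha$,
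\begin{equation}\label{eq:small}
G(a,r)=o(|r-a|)\quad\text{uniformly as }|r-a|\to0.
\end{equation}

Now let $r'=F(r,a)$. Eq.~\eqref{eq:beta}, with $r$ as the usual duration and $a$ as the rare one, gives $r-a=\beta(r,a)-V(r,r')$. Substituting into Eq.~\eqref{eq:poisson} yields
\[
V(a,r)=V(a,r')-V(r,r')+\beta(r,a).
\]
The increments of $H$ satisfy the same identity without the last term, so
\begin{equation}\label{eq:split}
G(a,r)=G(a,r')-G(r,r')+\beta(r,a).
\end{equation}
The point $r'$ divides the interval between $a$ and $r$ in the proportions $1-\alpha(r,a)$ and $\alpha(r,a)$. Therefore
\[
(r-a)^2-(r'-a)^2-(r'-r)^2\ge2m(r-a)^2.
\]
Set $Q(a,r)=|G(a,r)|-\frac{\delta}{2m}(r-a)^2$. The last two displays and the bound on $\beta$ imply
\[
Q(a,r)\le Q(a,r')+Q(r,r').
\]
Apply this inequality repeatedly to each term on the right. After $k$ rounds we have $2^k$ ordered pairs. Their intervals tile the original one, and each has length at most $(1-\kappa)^k|I|$. By Eq.~\eqref{eq:small}, the sum of $|G|$ over these pairs tends to zero. Thus $Q(a,r)\le0$, that is, $|G(a,r)|\le\delta(r-a)^2/(2m)$. Finally,
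\[
H(F(r,t))-H(r)-(t-r)=\beta(r,t)-G(r,F(r,t)),
\]
and $|F(r,t)-r|=\alpha(r,t)|t-r|$, which gives the stated bound.
\end{proof}

\subsubsection{Unbiased smooth rules have positive learning rates}

We did not assume that a smooth rule converges under constant training, or that it does so at a geometric rate. Both properties follow from the absence of bias.

\begin{lemma}\label{lem:delta}
A smooth rule that is unbiased for all two-point laws is a delta rule, and its learning rate is $C^1$.
\end{lemma}

\begin{proof}
Since $F_a$ is increasing, each of its orbits is monotone and converges to a fixed point. Unbiasedness for the constant duration $a$ forces this limit to be $a$. Hence $F(a,a)=a$, and $F(r,a)$ lies strictly between $r$ and $a$ when $r\ne a$. The $C^1$ function
\[
\alpha(r,t)=\int_0^1\partial_tF\big(r,r+s(t-r)\big)\,ds
\]
satisfies $F(r,t)=r+\alpha(r,t)(t-r)$, so it lies in $(0,1)$ for $r\neq t$. On the diagonal, $0\le\alpha(a,a)=1-\partial_rF(a,a)<1$.

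Suppose that $\alpha(a,a)=0$. Choose $b\neq a$; we take $b>a$, as the other case is symmetric. The numbers $u_k=F_a^k(F(a,b))-a$ are positive and tend to zero. Train with $\mu_\varepsilon$ from $R_0=a$, so that $R_n\ge a$ for all $n$. If the last occurrence of $b$ up to trial $n$ was on trial $n-k$, then $R_n-a\ge u_k$, because the rule preserves order. Thus
\[
E[R_n]-a\ge\varepsilon\sum_{k<n}(1-\varepsilon)^ku_k .
\]
Unbiasedness gives $\sum_k(1-\varepsilon)^ku_k\le b-a$ for every $\varepsilon>0$, and so $\sum_ku_k<\infty$. But $u_{k+1}=(1-\alpha(a+u_k,a))u_k$, where the factors are positive and $\alpha(a+u_k,a)=O(u_k)$. Their product has a positive limit, which contradicts $u_k\to0$.
\end{proof}

\subsection{Proto-weights and consolidation}\label{sec:proto}

In the two-stage model of \citet[Section~4.4]{VelizCuba2015}, plasticity acts on a proto-weight $w$, and the actual weight $W$ relaxes linearly toward it. We neglect the relaxation during the trial itself and take trials to be evenly spaced, so that
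\[
W_n=(1-\eta)W_{n-1}+\eta w_n,\qquad 0<\eta\le1.
\]
Replay now lasts $\T(W_n)$. If $(w_n)_{n\in\mathbb Z}$ is bounded, stationary and ergodic, the steady state weight is
\begin{equation}\label{eq:W}
W=\eta\sum_{k\ge0}(1-\eta)^kw_{-k}.
\end{equation}
By the ergodic theorem and Abel summation, $W$ converges almost surely to $\bar w=E[w_0]$ as $\eta\to0$. We call this the \emph{slow limit}.

We allow the proto-weight to be generated by any finite number of internal variables, such as calcium concentrations or eligibility traces:
\[
x_n=\Phi(x_{n-1},T_n)\in\mathbb R^d,\qquad w_n=\omega(x_n).
\]
Let $a$ be an interior point of $I$. We say that the synapse is \emph{analytic and stable at $a$} if there is a point $x_*$ with $\Phi(x_*,a)=x_*$ such that $\Phi$ and $\omega$ are real analytic near $(x_*,a)$ and $x_*$, and all eigenvalues of $\partial_x\Phi(x_*,a)$ have modulus less than one. Training starts at $x_*$.

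An entire function $f$ has \emph{order zero} if, for every $s>0$, there is a constant $c_s$ with $\ln|f(z)|\le c_s(1+|z|^s)$. The next lemma uses Fredholm determinants of analytic contractions, a method due to \citet{Ruelle1976} and applied to stationary averages by \citet{Cipriano2019}.

\begin{lemma}\label{lem:det}
Let a synapse be analytic and stable at $a$, and let $b$ be sufficiently close to $a$. Under each law $\mu_\varepsilon$ the synapse converges to a stationary ergodic regime, whose distance from $x_*$ tends to zero uniformly as $b\to a$. There are entire functions $\Delta_0,\Delta_1$ of order zero, with $\Delta_0\neq0$ on $[0,1]$, such that
\[
\bar w(\varepsilon)=\Delta_1(\varepsilon)/\Delta_0(\varepsilon),\qquad 0\le\varepsilon\le1.
\]
\end{lemma}

\begin{proof}
Choose complex affine coordinates $z\in\mathbb C^d$, centered at $x_*$, in which $\partial_x\Phi(x_*,a)$ is a Jordan matrix with small off-diagonal entries. This matrix is a contraction in the maximum norm. Write $\Phi_t=\Phi(\cdot,t)$, and let $\mathbb D$ be the closed unit polydisc. After rescaling $z$, there is $\rho<1$ such that, for all $b$ near $a$, the maps $\Phi_a$, $\Phi_b$ and $\omega$ are holomorphic near $\mathbb D$, and $\Phi_a,\Phi_b$ are $\rho$-Lipschitz on $\mathbb D$ with images in $\rho\mathbb D$.

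Starting at $z=0$ in the remote past therefore gives a stationary ergodic solution, which attracts every solution in $\mathbb D$. It stays within $|\Phi_b(0)|/(1-\rho)$ of the origin. This proves the first claim.

Let $\mathcal H$ be the Hardy space of the polydisc. The monomials $z^k$, $k\in\mathbb N_0^d$, form an orthonormal basis, and the norm is bounded by the supremum norm. For complex $\varepsilon$ define
\[
\mathcal L_\varepsilon f=(1-\varepsilon)f\circ\Phi_a+\varepsilon f\circ\Phi_b,\qquad
K_\varepsilon f=\mathcal L_\varepsilon f-f(0),\qquad \Omega f=f(0)\,\omega .
\]
Then $K_\varepsilon1=0$ and $\|K_\varepsilon z^k\|\le(1+2|\varepsilon|)\rho^{|k|}$, where $|k|=k_1+\dots+k_d$. These norms are summable, so $K_\varepsilon$ is of trace class. It is also affine in $\varepsilon$.

We use the following standard facts \citep[Chapter~3]{Simon2005}. For trace class $A$, the determinant $\det(1+A)$ is continuous in the trace norm, entire along complex affine lines, and multiplicative. It vanishes exactly when $1+A$ is not invertible. Set
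\[
\Delta_0(\varepsilon)=\det(1-K_\varepsilon),\qquad
\Delta_1(\varepsilon)=\det(1-K_\varepsilon+\Omega)-\Delta_0(\varepsilon).
\]
Hadamard's inequality, applied to finite sections, gives $|\det(1+A)|\le\prod_k(1+\|Az^k\|)$. The operator $\Omega$ affects only the factor with $k=0$. For $0<s\le1$ and $v\ge0$ we have $\ln(1+v)\le v^s/s$. The logarithm of the modulus of either determinant is therefore at most
\[
\ln(1+\|\omega\|)+\frac{(1+2|\varepsilon|)^s}{s(1-\rho^s)^d}.
\]
Thus $\Delta_0$ and $\Delta_1$ have order zero.

Now let $\varepsilon\in[0,1]$, and suppose that $(1-K_\varepsilon)f=g$, so that $g=f-\mathcal L_\varepsilon f+f(0)$. The stationary solution lies in $\rho\mathbb D$, where $f$ is bounded and Lipschitz. Taking stationary expectations gives $E[g]=f(0)$.

If $g=0$, then $f(0)=0$ and $f=\mathcal L_\varepsilon^nf$ for all $n$. The Lipschitz constant of $\mathcal L_\varepsilon^nf$ on $\rho\mathbb D$ is $O(\rho^n)$, so $f$ is constant and hence zero. Since $K_\varepsilon$ is compact, $1-K_\varepsilon$ is invertible, and $\Delta_0(\varepsilon)\ne0$.

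Taking $g=\omega$ instead gives $\bar w=f(0)$. The operator $(1-K_\varepsilon)^{-1}\Omega$ sends $u$ to $u(0)f$, so it has rank at most one and trace $f(0)$. Hence $\det(1-K_\varepsilon+\Omega)=\Delta_0(\varepsilon)(1+\bar w)$, as required.
\end{proof}

\subsection{Elementary clocks}

An exponential polynomial is a finite sum $\sum_jU_j(t)e^{\lambda_jt}$, with polynomials $U_j$ and complex exponents $\lambda_j$. We call a quotient of two such sums \emph{elementary}. If a ramp $p(t)$ is a linear readout of linear differential equations with constant coefficients and constant input, then $p$ and $\theta/p$ are both elementary. All the clocks mentioned above are of this type.

\begin{lemma}\label{lem:exp}
An elementary function that agrees on an interval with a quotient of entire functions of order zero is rational.
\end{lemma}

\begin{proof}
This is a case of Borel's classical theorem on sums of exponentials; we include the argument. Functions of order zero form a ring that is closed under differentiation. By Jensen's formula, a nonzero member has $O(r^{1/2})$ zeros in $|t|\le r$, so it cannot vanish on an infinite arithmetic progression.

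We claim that distinct exponentials are linearly independent over this ring. Otherwise take a shortest relation $\sum_{j=1}^Nf_je^{\lambda_jt}=0$ with all $f_j\not\equiv0$. Clearly $N\ge2$. Applying $f_1\frac{d}{dt}-(f_1'+\lambda_1f_1)$ removes the first term, so by minimality all remaining coefficients vanish. In particular,
\[
f_1f_2'-f_1'f_2+(\lambda_2-\lambda_1)f_1f_2=0,
\]
and $f_2=cf_1e^{(\lambda_1-\lambda_2)t}$ with $c\ne0$. Then $f_2-cf_1$ is nonzero, has order zero, and vanishes on $2\pi i\mathbb Z/(\lambda_1-\lambda_2)$. This contradiction proves the claim.

Suppose now that $\sum_jU_je^{\lambda_jt}\big/\sum_jZ_je^{\lambda_jt}=f/g$ on an interval, with $f$ and $g$ of order zero. Then $\sum_j(gU_j-fZ_j)e^{\lambda_jt}=0$ on $\mathbb C$, so $gU_j=fZ_j$ for each $j$. Choosing $j$ with $Z_j\not\equiv0$ gives $f/g=U_j/Z_j$.
\end{proof}

\section{Results}

\subsection{The matched network conserves time}

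The matching conditions were derived for constant durations. They turn out to control the error under any training schedule.

\begin{theorem}\label{thm:conserve}
Consider the matched recursion \eqref{eq:rec} with readout \eqref{eq:read} and $w_0\in(C,\theta)$. For every sequence of positive durations,
\begin{equation}\label{eq:law}
R_n-T_n=\tau_f\ln\frac{w_n}{w_{n-1}},\qquad
\Big|\sum_{i=1}^nR_i-\sum_{i=1}^nT_i\Big|<\tau_f\ln p_{max}.
\end{equation}
If the durations are independent and identically distributed with finite mean, then
\[
|E[R_n]-E[T]|\le\tau_f(p_{max}-1)\,q^{n-1}.
\]
\end{theorem}

\begin{proof}
The interval $(C,\theta)$ is invariant, because $q\theta+C=\theta$. In Section~\ref{sec:drift} we have $y(w)=-\tau_f\ln w$, and $S=\T$. Eq.~\eqref{eq:S} is thus the first identity. Summing it gives $\tau_f\ln(w_n/w_0)$, and $\theta/C=p_{max}$.

For the last claim, let $\tilde w$ be the weight obtained from $w_0$ by presenting only $T_2,\dots,T_n$. It has the same law as $w_{n-1}$, and $|w_n-\tilde w|\le q^{n-1}(\theta-C)$. The logarithm is $1/C$-Lipschitz on $(C,\theta)$, so $|E[\ln w_n]-E[\ln w_{n-1}]|\le q^{n-1}(p_{max}-1)$.
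\end{proof}

The logarithm of the weight records the accumulated difference between replayed and trained time. Since the weight is bounded, errors made on one trial must be offset on others. For the default clock the accumulated error never reaches $0.7$\,s, and the mean error after ten independent trials is below $2$\,ms.

Consequently, the slight lengthening reported by \citet[Fig.~5I]{VelizCuba2015} cannot be a steady state effect of variable durations in the exactly matched reduced model. A small mismatch can produce an error of this sign: the rounded parameters in their Table~1 replay a constant $2$\,s event as approximately $2.016$\,s. We do not know whether this accounts for their simulations.

\subsection{Unbiased smooth rules with one variable must conserve time}

A rule could conceivably be unbiased for independent trials through a statistical cancellation, and still fail on a structured sequence. With one state variable this does not happen.

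\begin{theorem}\label{thm:rigid}
Let $F:I\times I\to I$ be $C^2$ with $\partial_rF>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is unbiased for every two-point law on $I$.
\item[(b)] There is a $C^2$ function $h$ on $I$, with $h'>0$, such that
\begin{equation}\label{eq:h}
F(r,t)+h(F(r,t))=t+h(r)\qquad\text{for all }r,t\in I.
\end{equation}
\item[(c)] There is a constant $\Lambda$ such that $|\sum_{i=1}^n(R_i-T_i)|\le\Lambda$ for all $n$, all $R_0\in I$ and all sequences of durations in $I$.
\end{enumerate}
Conversely, every $C^2$ function $h$ with $h'>0$ defines a unique such rule through Eq.~\eqref{eq:h}.
\end{theorem}

\begin{proof}
Assume (a). By Lemma~\ref{lem:delta}, $F$ is a delta rule with a $C^1$ learning rate. Lemmas~\ref{lem:rare} and~\ref{lem:split}, with $\delta=0$, give $H(F(r,t))=H(r)+t-r$. This is (b) with $h(r)=H(r)-r$, since $h'(r)=1/\alpha(r,r)-1>0$.

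Under (b), $\sum_{i=1}^n(R_i-T_i)=h(R_0)-h(R_n)$, which gives (c). Taking expectations in (c) and dividing by $n$ gives (a).

Finally, given $h$, set $H(r)=r+h(r)$. The number $t+h(r)$ lies between $H(r)$ and $H(t)$. Hence $F(r,t)=H^{-1}(t+h(r))$ is well defined and $C^2$, with $\partial_rF=h'(r)/H'(F)>0$.
\end{proof}

Eq.~\eqref{eq:h} describes a mechanism. The variable $y=h(r)$ grows at unit speed during the event, and then jumps to $h(H^{-1}(y))$. Up to a change of coordinates, the drift and jump produced by LTD and LTP are therefore the only unbiased design in this class.

The design places no restriction on the shape of a smooth ramp. For any positive $C^2$ clock with $\W'<0$, we can keep exponential LTD and choose the jump so that $P(\W(T)e^{-T/\tau_d})=\W(T)$. This gives Eq.~\eqref{eq:h} with $h=-\tau_d\ln\W$.

The dependence of learning on the error, however, is strongly restricted. Suppose the rate of a delta rule depends only on the error $t-r$, or only on the ratio $t/r$, as scale invariance would require. Then $\alpha(s,s)$ is constant and $H$ is linear. By Lemmas~\ref{lem:rare} and~\ref{lem:split}, the rule is unbiased for all two-point laws only if $\alpha$ is constant everywhere, that is, only if it is an exponential moving average.

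The restriction to one variable is essential. A synapse that remembers two durations can replay
\[
R_n=T_n+c\,(T_n-T_{n-1})^3,\qquad c\neq0.
\]
By symmetry, this is unbiased for independent trials with any law on $I$. On the repeating sequence $a,\,a+u,\,a+2u$, its mean error is $-2cu^3$.

\subsection{Consolidation shortens replay}

For constant durations, the one-stage and two-stage models learn the same weight. Variable durations separate them.

\begin{theorem}\label{thm:short}
Let the proto-weight obey the matched recursion \eqref{eq:rec}, with independent durations drawn from a nonconstant law on $I$. For $0<\eta<1$, the steady state satisfies
\[
-\tau_f\ln E\big[e^{-T/\tau_f}\big]\ \le\ E[\T(W)]\ <\ E[T],
\]
and $E[\T(W)]$ converges to the lower bound as $\eta\to0$.
\end{theorem}

\begin{proof}
The recursion is a contraction that preserves the compact interval $\W(I)$, so it has a stationary ergodic solution there. Stationarity and Eq.~\eqref{eq:law} give $E[\T(w_0)]=E[T]$. The readout is strictly convex, since
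\[
\T''(w)=\tau_f\big((w-C)^{-2}-w^{-2}\big)>0.
\]
Applying Jensen's inequality to the expectation, and to the sum in Eq.~\eqref{eq:W}, gives
\[
\T(\bar w)\le E[\T(W)]\le E[\T(w_0)].
\]
Equality on the right requires $w_0=w_{-1}$ almost surely, that is, $T_0=\T(w_{-1})$. This is impossible, since $T_0$ is nonconstant and independent of $w_{-1}$.

As computed by \citet{VelizCuba2015}, independence gives $\bar w=C/(1-qE[e^{-T/\tau_f}])$. Hence $\T(\bar w)$ is the stated lower bound. The limit follows by bounded convergence.
\end{proof}

For example, suppose durations of $1.6$\,s and $2.4$\,s are equally likely, and $\tau_f=1$\,s. The one-stage model replays $2$\,s on average. In the slow limit the two-stage model replays $2-\ln\cosh0.4\approx1.922$\,s.

\subsection{Among elementary clocks, only rational ones allow unbiased slow consolidation}

It is natural to try to remove this bias by changing the dynamics of the proto-weight, perhaps adding variables that estimate the spread of the durations. In the slow limit, this requires $\bar w=\W(E[T])$. Whether it can be done depends on the clock.

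\begin{theorem}\label{thm:clock}
Let $\W$ be an elementary clock that is analytic on $I$, with $\W'\neq0$.
\begin{enumerate}
\item[(a)] Suppose $\W$ is not rational. Consider any synapse, of any finite dimension, that is analytic and stable at $a$ and has $\omega(x_*)=\W(a)$. For every $b\neq a$ sufficiently close to $a$, and all but finitely many $\varepsilon\in[0,1]$, training with $\mu_\varepsilon$ gives $\bar w\ne\W(E[T])$. For each such law, the steady state error $E[\T(W)]-E[T]$ has a nonzero limit as $\eta\to0$, and vanishes for at most finitely many $\eta\in(0,1]$.
\item[(b)] Suppose $\W$ is rational. Then there is a synapse, analytic and stable at every interior point of $I$, for which $\bar w=\W(E[T])$ under independent training with every law on $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:det}, the function
\[
\bar w(\varepsilon)-\W\big(a+\varepsilon(b-a)\big)
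\]
is analytic on $[0,1]$. If it had infinitely many zeros, it would vanish identically. An affine change of variable preserves order zero, so Lemma~\ref{lem:exp} would then make $\W$ rational. This proves the first assertion.

Fix a law with $\bar w\neq\W(E[T])$. For $b$ near $a$, the proto-weight stays in a compact interval interior to $\W(I)$, near which $\T$ is holomorphic. By bounded convergence, the error tends to $\T(\bar w)-E[T]\ne0$ as $\eta\to0$. It therefore has no zeros in some interval $(0,\eta_0)$.

The series \eqref{eq:W} is holomorphic in $\eta$ for $|1-\eta|<1$, and its continuity in $\eta$ is uniform over realizations of the training sequence. For complex $\eta$ near any point of $(0,1]$, it thus stays in a region where $\T$ is holomorphic and bounded. Hence the error is analytic on $(0,1]$. It is not identically zero, so it has finitely many zeros in $[\eta_0,1]$.

(b) By partial fractions, $\W(t)$ is a finite linear combination of powers $t^k$ and of terms $(t-\zeta)^{-k}$ with $\zeta\in\mathbb C\setminus I$. For each pole $\zeta$, the segment $I-\zeta$ avoids the origin, so a rotation carries it into the open right half-plane. A small positive multiple $\nu_\zeta$ of this rotation satisfies
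\[
\max_{t\in I}|1-\nu_\zeta(t-\zeta)|<1.
\]
Introduce one chain of variables for the polynomial part and one for each pole. On a trial of duration $T$, update them simultaneously by
\[
y_k\mapsto Ty_{k-1},\qquad
x_{\zeta,k}\mapsto x_{\zeta,k}+\nu_\zeta\big(x_{\zeta,k-1}-(T-\zeta)x_{\zeta,k}\big),\qquad k\ge1,
\]
where $y_0=x_{\zeta,0}=1$. Each complex variable counts as two real ones.

The system is affine and triangular in the state, and its diagonal coefficients are uniformly less than one in modulus. It is therefore stable at every duration. By induction along the chains, it has a bounded stationary ergodic solution that attracts all others. The state before a trial is independent of the duration of that trial, so in this solution
\[
E[y_k]=E[T]\,E[y_{k-1}],\qquad (E[T]-\zeta)\,E[x_{\zeta,k}]=E[x_{\zeta,k-1}].
\]
Hence $E[y_k]=E[T]^k$ and $E[x_{\zeta,k}]=(E[T]-\zeta)^{-k}$. Let $\omega$ be the real part of the linear combination given by the partial fractions. Then $\bar w=\W(E[T])$.
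\end{proof}

The clocks for facilitation and adaptation are nonconstant and have an imaginary period, so they are not rational, and part (a) applies. More generally, if $\W=\theta/p$ and the ramp $p$ is an exponential polynomial, then $\W$ is rational only when $p$ is a polynomial. Among such ramps, part (b) applies only to those generated by chains of perfect integrators.

\section{Extensions}

\subsection{Imperfect tuning}

Neither the conservation law nor its converse is lost under small errors. Consider first Eq.~\eqref{eq:rec} with unmatched parameters, and with all durations in $I$ longer than $D$. Let $w^\infty(T)$ be its fixed point. Suppose that constant durations are replayed to within a tolerance $\chi$:
\[
|\T(w^\infty(T))-T|\le\chi\qquad\text{for all }T\in I.
\]
Each update moves the weight toward $w^\infty(T_n)$ without overshoot, so the interval $w^\infty(I)$ is invariant. On this interval $|\T-S|\le\chi$, because $S(w^\infty(T))=T$. For $w_0\in w^\infty(I)$, Eq.~\eqref{eq:S} then gives
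\[
\Big|\frac1n\sum_{i=1}^n(R_i-T_i)\Big|\le\chi+O(1/n)
\]
for every sequence in $I$. Variability never makes the long-run mean error larger than the worst error for a constant duration.

For the converse, suppose that a delta rule is only approximately unbiased, with $B(\mu)\le\delta\Var(\mu)$ for all two-point laws. By Lemma~\ref{lem:rare}, the bound of Lemma~\ref{lem:split} holds on each trial. Summing it gives
\[
\Big|\sum_{i=1}^n(R_i-T_i)\Big|\le\int_I\Big(\frac1{\alpha(s,s)}-1\Big)ds+\Gamma\delta\sum_{i=1}^n(T_i-R_{i-1})^2
\]
for every sequence in $I$. Independent trials with two durations thus bound the mean error under arbitrary training.

\subsection{Repeated events and variable order}

\citet{VelizCuba2015} pointed out that a repeated event, as in the sequence 1-2-1-4, weakens the weights learned earlier. The conservation law identifies what these weights encode.

Consider any stream of events, each lasting longer than $D$, presented to the matched one-stage network. Suppose event $k$ lasts $T$ and is followed by an event other than $j$. The synapse from $k$ to $j$ then undergoes only LTD, and its weight is multiplied by $e^{-T/\tau_f}$. Sampled after successive transitions from $k$ to $j$, the weight therefore obeys Eq.~\eqref{eq:rec}, with $T_n$ equal to the total time spent in $k$ since the previous such transition.

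If the initial weight lies in $(C,\theta)$, Theorem~\ref{thm:conserve} shows that after $n$ of these transitions
\[
\Big|\frac1n\sum_{i=1}^n\T(w_i)-\frac{\text{total time spent in }k}{n}\Big|<\frac{\tau_f\ln p_{max}}{n}.
\]
The mean activation time stored by the synapse is thus asymptotically the reciprocal of the empirical rate of transitions from $k$ to $j$.

\subsection{Other averages}

Lemma~\ref{lem:det} also limits which averages can be learned without consolidation. We now interpret the output $\omega(x_n)$ as the replay time itself. The power mean of exponent $s\neq0$ is $E[T^s]^{1/s}$, and that of exponent zero is the geometric mean $\exp E[\ln T]$.

\begin{corollary}\label{cor:means}
Suppose a synapse is analytic and stable at $a$, and its steady state mean output equals the power mean of exponent $s$ for all laws $\mu_\varepsilon$ with $b$ near $a$. Then $s=1/k$ for a nonzero integer $k$. For each such $s$, there is an analytic stable synapse that achieves this for every law on $I$.
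\end{corollary}

\begin{proof}
Fix $b\ne a$ near $a$. For $s\ne0$, the power mean of $\mu_\varepsilon$ is $(a^s+\varepsilon(b^s-a^s))^{1/s}$. By Lemma~\ref{lem:det}, it extends to a meromorphic function on $\mathbb C$. Its logarithmic derivative has a pole with residue $1/s$, which must therefore be an integer. For $s=0$ the mean is $ae^{\varepsilon\ln(b/a)}$. This is elementary but not rational, contrary to Lemmas~\ref{lem:det} and~\ref{lem:exp}.

For $s=1/k$, apply the construction of Theorem~\ref{thm:clock}(b) to the input $u=T^s$ and the rational function $u^k$.
\end{proof}

The arithmetic and harmonic means can thus be the exact mean output of such a synapse. The geometric mean and the root mean square cannot.

\section{Discussion}

We asked when a stored duration remains correct on average if the training durations vary. For a smooth rule with one variable, the answer is a condition on plasticity: it must amount to a steady drift followed by a jump. Under slow consolidation, with analytic stable synapses and elementary clocks, the answer is a condition on the clock: it must be rational. Training with constant durations reveals neither condition.

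\subsection{Experimental predictions}

Suppose a subject trained on a duration $a$ is shown the duration $b$ once, after which training on $a$ resumes. An unbiased smooth rule predicts that the subsequent deviations of replay from $a$ sum to exactly $b-a$, whatever the learning rate or the shape of the clock. By Lemma~\ref{lem:split}, a delta rule that passes this test for all $a$ and $b$ conserves time.

A second prediction distinguishes the two versions of the matched network. Increasing the variability of training at a fixed mean leaves the mean replay time unchanged in the one-stage model. In the slow limit of the two-stage model it shortens replay, by approximately $\Var(T)/(2\tau_f)$ when the spread is small. The size of the effect would provide an estimate of the timescale of the clock.

\subsection{Comparison to previous work}

The closest analysis in the timing literature is that of \citet{Rivest2011}. They showed that an adaptive linear integrator learns a moving harmonic average of the intervals, and noted a modification that favors the arithmetic average. Their results concern particular rules, whereas Theorems~\ref{thm:rigid} and~\ref{thm:clock} concern all rules in their respective classes.

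For stochastic approximation with a constant step, the bias has been expanded in the step size \citep{Dieuleveut2020,Huo2024,Zhang2026}. Theorem~\ref{thm:rigid} determines when it vanishes exactly, for scalar estimation of a mean and without a small parameter. The identity $H(R_n)=H(R_{n-1})+T_n-R_{n-1}$ is mirror descent \citep{Nemirovski1983} on the squared error. The implication from (b) to (c) is the telescoping argument behind the gradient equilibrium of \citet{Angelopoulos2025}. Our contributions are the converse from independent two-point inputs, its quantitative version, and the observation that a Hebbian rule with no error signal has this form.

The converse is similar in spirit to the internal model principle \citep{Francis1976}, and to the theorem of \citet{Livsic1972}, which assumes information about all periodic sequences. The maps in Eq.~\eqref{eq:h} belong to the generalized weighted quasi-arithmetic means of \citet{Matkowski2010}. For rules invariant under translation and reflection, the splitting behind Eq.~\eqref{eq:split} is related to the equation $\varphi(x+f(x))=\varphi(x)+\varphi(f(x))$ studied by \citet{Zdun1972}.

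Theorem~\ref{thm:clock} has a discrete counterpart. \citet{Mossel2005} showed that a finite automaton reading tosses of a coin can simulate only coins whose bias is a rational function of the original bias. Our synapses have a continuum of states, and Fredholm determinants take the place of the finite determinants in their proof. \citet{Cipriano2019} used such determinants to compute stationary averages at fixed probabilities. We use their growth at complex probabilities to show that certain averages cannot occur.

\subsection{Limitations}

We worked with trial-to-trial maps, and did not treat finite firing rate timescales or neural noise. Theorem~\ref{thm:clock}(a) and Corollary~\ref{cor:means} concern exact equality, and their proofs require analyticity. They give no lower bound on the bias that holds uniformly over synapses. Indeed, approximating a clock by a polynomial and using the construction in Theorem~\ref{thm:clock}(b) makes $|\bar w-\W(E[T])|$ as small as desired. For the same reason, reports of approximately geometric averaging \citep{Ren2020} do not conflict with Corollary~\ref{cor:means}.

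Theorem~\ref{thm:clock}(a) also allows a synapse to be tuned to one particular consolidation rate, as the matched network is for $\eta=1$. For clocks that are not elementary, Lemma~\ref{lem:det} gives a necessary condition, and we do not know whether it is sufficient. Finally, the construction in Theorem~\ref{thm:clock}(b) establishes existence and is not proposed as a biophysical model.

\subsection{Conclusions}

Depression that lasts as long as an event, followed by potentiation at its end, keeps an exact account of elapsed time. Once such a synapse is calibrated for constant durations, it is correct on average for variable ones, and every smooth, order-preserving, single-variable rule with this property works in the same way. Slow linear consolidation removes this guarantee. For analytic stable synapses with elementary clocks, it can be restored exactly only if the clock is rational.

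\end{document}
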